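# Throughput Limits of Stationary Local Scheduling in Wireless Networks with Reactive Traffic and Rare Packet Expiry

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph partitioning lets links that see only nearby queues attain a fraction $1-\epsilon$ of the maximum throughput region in trees and geometric networks. We ask whether the loss is necessary, and whether arbitrary networks admit a similar guarantee. We consider all stationary policies in which a link decides from the current queue lengths within $k$ hops, fresh local random numbers, and a common seed with $T$ values. The topology is known and computation is unlimited. Arrivals have bounded mean rates but may react to past service, and packets expire with an arbitrarily small positive probability.

We prove three limits in this model. First, on large square lattices with secondary interference, every such policy loses a fraction $\Omega(1/(k+T))$, which matches graph partitioning when $k$ and $T$ have the same order. Second, for every odd $K\ge5$ there are bounded-degree networks with $N$ links and interference degree at most $K$ in which exceeding the fraction $4/(K+1)$ by any fixed amount requires $k=\Omega(\log N)$ or $T=\Omega(N)$. One hop without a seed already gives $1/K$. Third, even with unlimited common randomness, radius $k$ forces a loss $\Omega(1/k)$ in some network. Stationarity is essential: we give a deterministic rule that reads only one-hop queue lengths and the slot number, and attains the interior of the region in every network.

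## I. INTRODUCTION

A wireless scheduler should keep the queues stable for as many arrival rates as possible while collecting little information in each slot. Maximum weight scheduling attains the maximum throughput region, but it reads every queue [23]. Sarkar and Ray [19] introduced the intermediate classes INFORMATION($k$), in which a link learns only the states of links within $k$ hops. Their basic policies use a common random integer to choose a partition of the network, and schedule each piece separately. In trees and geometric graphs, these policies attain a fraction $1-\epsilon$ of the region at a cost independent of the network size.

This leaves open whether the tradeoff between information and throughput belongs to the problem or only to the partitioning method. It also leaves open what is possible in networks without good partitions. The usual indistinguishability arguments for local algorithms do not settle these questions. Queue lengths influence one another over arbitrarily long distances as time passes, and stability places no limit on how long this may take. A policy may even encode an entire schedule in its queue lengths.

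We answer both questions for *stationary* policies, which store nothing between slots and apply the same rule in each slot. We write INFORMATION($k,T$) for those that use radius $k$ and a common seed with $T$ values.

Our model differs from that of [19] in two ways. Sources may react to past service, as window-controlled sources do, provided that their conditional mean rates stay bounded. Also, an unserved queue loses a packet with a small probability $\zeta>0$ per slot. Neither change harms the maximum weight arguments behind graph partitioning. **Our upper bounds use both changes, and we do not claim them for i.i.d. arrivals alone.** In this model we prove the following.

1. On large square lattices with secondary interference, attaining a fraction $1-\epsilon$ requires $k+T=\Omega(1/\epsilon)$. Partitioning achieves it with $k+T=O(1/\epsilon)$ (Section V-A).
2. Over bounded-degree networks of interference degree at most $K$, with $K\ge5$ odd, the best guarantee available with $k$ and $T$ independent of the network size lies between $1/K$ and $4/(K+1)$. The upper bound persists for $k\le c\log N$ and $T\le cN$, up to an arbitrarily small additive error that determines $c$ (Section V-B). Thus the results of [19] cannot be extended to arbitrary networks by any stationary policies.
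3. For every $k$, some network forces a loss $\Omega(1/k)$ however much common randomness is available (Section V-C).
4. A rule that may also read the slot number attains the interior of the region in every network from one-hop queue lengths (Section VI).

The idea behind the upper bounds is as follows. We construct loads that are served efficiently by any of several symmetric schedules, provided that the whole network chooses the same one. A stationary policy must encode this choice in the queue lengths and the seed. A theorem of Borsuk–Ulam type shows that it cannot do so for every load. There are therefore arbitrarily large queue vectors at which service is inefficient. Sources that replace departing packets can then hold the network at such a vector while offering only a light load.

## II. RELATED LITERATURE

Tassiulas and Ephremides [23] characterized the maximum throughput region. Maximal scheduling attains a fraction $1/K$, where $K$ is the interference degree [2], and constant-time policies attain comparable fractions [7], [15]. Larger fractions are available when links keep state between slots. Examples are pick-and-compare scheduling [22], augmentation under primary interference [18], and adaptive random access [11], [20]. The gradual improvement policy of [19] also keeps state, so our bounds do not apply to it. The tree policy and the general partitioning policy of [19] are stationary.

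Shah, Tse and Tsitsiklis [21] showed, under complexity assumptions, that high throughput, low delay and efficient computation are incompatible. Our bounds need no complexity assumption, and our three main bounds concern stability itself. The closest results in spirit show that memory is necessary for maximal stability when queues are observed through a noisy channel [24], or when a dispatcher has a limited message rate [5]. We know of no earlier throughput bound covering all stationary policies with exact $k$-hop queue information and full knowledge of the topology.

Several ingredients come from elsewhere. Topological obstructions to stationary feedback go back to Brockett [1], and Lamport [13] discusses the related impossibility of continuous arbitration. Limits on one-shot local coordination are studied in [10]. The graph in Section V-B is the consistency graph of [4]. It was used for claw-free independent set problems in [3], [14], and the factor $K/4$ appears in [14] as a conditional hardness of approximation. Our count of edges within small classes is the one used for fragmenting regular graphs [8]. The seed sampling in Corollary 1 is Newman's argument [17]. Searching through a list of controllers, as in Section VI, is an idea from adaptive control [16].

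## III. SYSTEM MODEL

Time is slotted, and there are $N$ links carrying single-hop traffic. Interference is a symmetric relation, and hops are counted in the interference graph. Let $S_l$ consist of link $l$ and its interferers. Each link has at most $\Delta$ interferers. The *interference degree* is the largest size of an independent subset of any $S_l$.

The maximum throughput region $\Lambda$ is the convex hull of the indicator vectors of independent sets. It is closed under decreasing coordinates toward zero, and greedy coloring gives
$$\mathbf 1/(\Delta+1)\in\Lambda. \tag{1}$$

Let $D_l(t)=1$ if link $l$ successfully sends a packet in slot $t$, and $D_l(t)=0$ otherwise. The successful links have nonempty queues and form an independent set. The queues start empty and evolve as
$$Q_l(t+1)=\bigl(Q_l(t)-\max\{D_l(t),\xi_l(t)\}\bigr)^++A_l(t).$$
The expiry variables $\xi_l(t)$ are independent Bernoulli variables of mean $\zeta$. The arrivals $A_l(t)$ occur at the end of the slot. They may depend on everything that has already happened, but not on future random numbers. We write $|Q|=\sum_lQ_l$.

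**Definition 1.** Arrivals are *$\lambda$-admissible* if there are constants $\alpha,W$ such that $A_l(t)\le\alpha$ and, for every link $l$ and every frame $j\ge0$,
$$E\Bigl[\sum_{t=jW}^{(j+1)W-1}A_l(t)\Bigm|\text{history before slot }jW\Bigr]\le W\lambda_l .$$

This is a frame version of the conditional rate bound in [6]. It includes bounded i.i.d. arrivals of mean $\lambda$.

**Definition 2.** The network is *stable* if $\limsup_n n^{-1}\sum_{t<n}E|Q(t)|<\infty$. The *efficiency ratio* $\gamma(\pi)$ of a policy $\pi$ is the supremum of those $\rho\le1$ for which $\pi$ is stable for all $\lambda\in\rho\Lambda$, all $\lambda$-admissible arrivals, and all $\zeta\in(0,1)$.

Our instability results hold for every sufficiently small $\zeta>0$. Our stability results hold for every $\zeta$, including zero.

**Definition 3.** A policy is in INFORMATION($k,T$) if
$$D_l(t)=f_l\Bigl(\omega(t),\ \bigl(Q_m(t),U_m(t)\bigr)_{m\text{ within }k\text{ hops of }l}\Bigr).$$
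The $U_m(t)$ are independent uniform random numbers. The common seed $\omega(t)$ takes $T$ values, and either is i.i.d. or equals $t\bmod T$. The class INFORMATION($k,\infty$) allows i.i.d. seeds with any law, and cyclic seeds with any finite period. We call all these policies *stationary*.

The functions $f_l$ may depend on the entire topology, and must give a valid schedule for every input. The radius includes all links that can affect a decision within the slot, whether directly or through relayed messages. A policy that permits collisions fits the definition with one extra hop.

Two benchmarks carry over to this model by standard arguments, which we give in the Appendix.

**Proposition 1.** (a) Every network of interference degree at most $K$ has an INFORMATION($1,1$) policy with $\gamma\ge1/K$.

(b) For $T\ge4$, every square lattice with secondary interference has an INFORMATION($2T,T$) policy with $\gamma\ge1-3/T$.

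## IV. A GENERAL FRAMEWORK FOR BOUNDING THE THROUGHPUT OF STATIONARY POLICIES

### A. Stalling States

Fix a stationary policy of radius $k$. For $\theta\in\mathbb R_+^N$, round each coordinate independently to a neighboring integer, preserving its mean. Apply the policy for one slot to the resulting queue vector, taking the seed to be uniform in the cyclic case. Let $P_\theta$ be the law of this experiment, and put $s(\theta)=E_\theta D$. The following facts are immediate.

- **(P1)** The law of $D$ is continuous in $\theta$, both unconditionally and given the seed.
- **(P2)** If $\theta_l=0$, then $s_l(\theta)=0$.
- **(P3)** Given the seed, the decisions of two sets of links more than $2k$ hops apart are independent.
- **(P4)** The joint law of the decisions of a set of links depends only on the coordinates of $\theta$ within $k$ hops of that set.

**Definition 4.** The policy *stalls at load $\rho$ and height $M$* if some $\theta$ has $\max_l\theta_l=M$ and $s(\theta)\in\rho\Lambda$.

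**Lemma 1.** Suppose that a stationary policy $\pi$ stalls at load $\rho$ and every positive integer height. For each $\zeta\in(0,1)$, there are $\lambda\in(\rho+3\zeta(\Delta+1))\Lambda$ and $\lambda$-admissible arrivals with $\alpha=2$ for which the time-average backlog has infinite limit superior, both almost surely and in expectation. In particular, $\gamma(\pi)\le\rho$.

Intuitively, holding the queues near $\theta$ costs the sources only the rate $s(\theta)$. Reaching $\theta$ may take a long time, but the sources can then stay there for much longer.

*Proof.* Fix $W\ge2N/\zeta^2$, divisible by the period if the seed is cyclic. The *cell* of $\theta$ is the set of integer vectors between $\lfloor\theta\rfloor$ and $\lceil\theta\rceil$. We describe two modes of the sources. Both satisfy Definition 1 whenever $\lambda\ge s(\theta)+2\zeta\mathbf1$.

*Holding at $\theta$.* Suppose that a frame starts in the cell. The sources draw a fresh rounding $\hat\theta$. After each slot of the frame, they refill each queue that is below $\hat\theta_l$ up to $\hat\theta_l$. This takes at most two packets per link per slot, and keeps the state in the cell.

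After the first slot with $\xi_l=1$, queue $l$ equals $\hat\theta_l$ for the rest of the frame. Hence the expected number of slots with $Q(t)\ne\hat\theta$ is at most $N/\zeta$. Let $\hat D(t)$ be the decision that the policy would take at $\hat\theta$ with the seed and random numbers of slot $t$. Then
$$A_l(t)\le\hat D_l(t)+\xi_l(t)+2\cdot\mathbf1\{Q(t)\ne\hat\theta\}.$$
The conditional mean of the arrivals at $l$ during the frame is therefore at most
$$W(s_l(\theta)+\zeta)+2N/\zeta\le W(s_l(\theta)+2\zeta).$$

*Approaching $\theta$.* In each slot, the sources act together with probability $\zeta$. When they act, each queue receives its shortfall from $\lfloor\theta_l\rfloor$, capped at two packets. The mean rate is at most $2\zeta$.

Expiry eventually brings every queue to or below its target, and it then remains so. From any such state, a sufficiently long run of acting slots brings the vector to $\lfloor\theta\rfloor$ at a frame boundary. The probability of this run is bounded below. Thus some frame almost surely starts in the cell.

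Now choose stalling vectors $\theta^i$ of integer height at least $i$. By compactness we may assume that $s(\theta^i)\le y+\zeta\mathbf1$ for a single $y\in\rho\Lambda$. Put $\lambda=y+3\zeta\mathbf1$, which lies in the stated region by (1).

In stage $i$, the sources approach $\theta^i$ until a frame starts in its cell, and then hold. Only finitely many states are possible at the start of the stage. We can therefore end it at a deterministic frame boundary $n_i$ so large that holding begins by time $n_i/2$ with probability at least $1-2^{-i}$. On this event, the average backlog up to $n_i$ is at least $i/2$. Taking expectations gives one assertion, and the Borel–Cantelli lemma gives the other. ∎

### B. Finding Stalling States

We use the following classical congruence for the Brouwer degree; see [12]. Let the cyclic group $\mathbb Z_q$, with $q$ prime, act orthogonally on a Euclidean space. Let $O$ be a bounded invariant open set. Let $\Phi$ be a continuous map from $\overline O$ to the same space, with no zero on $\partial O$, that is *equivariant* (commutes with the action). Then
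$$\deg(\Phi,O,0)\equiv\deg(\Phi^{\rm fix},O^{\rm fix},0)\pmod q, \tag{2}$$
where the superscript denotes restriction to the subspace of fixed vectors.

**Lemma 2.** Let $\mathbb Z_q$, with $q$ prime, act orthogonally on a Euclidean space $Z$ without nonzero fixed vectors. Let $\mathbb S$ be its unit sphere, and let $Z'$ be a proper invariant subspace. Let the group act on $C=[0,M]^p$, where $M>0$, by permuting coordinates, possibly trivially. Suppose that
$$F:\mathbb S\times C\to Z',\qquad G:\mathbb S\times C\to\mathbb R^p$$
are continuous and equivariant, and that $G_i(z,\theta)\ge0$ whenever $\theta_i=0$. Then at some $(z,\theta)$,
$$F=0,\qquad G\ge0,\qquad G_i=0\ \text{ for every }i\text{ with }\theta_i<M.$$

*Proof.* Let $\Pi$ be the coordinatewise projection onto $C$. Let $O$ be the product of the open unit ball of $Z$ and $(-1,M+1)^p$. For $z\in\mathbb S$ and $0\le r\le1$, define
$$\Phi(rz,x)=\Bigl(rF(z,\Pi x),\ x-r\,\Pi\bigl(\Pi x+G(z,\Pi x)\bigr)\Bigr).$$
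This map is continuous and equivariant on $\overline O$, and each of its zeros has $x\in C$.

Suppose that no zero has $r=1$. Then there is no zero on $\partial O$. The degree is zero, because the image lies in the proper subspace $Z'\times\mathbb R^p$. On the fixed subspace we have $r=0$, so $\Phi$ restricts to the identity and has degree one. This contradicts (2).

Hence $F(z,\theta)=0$ and $\theta=\Pi(\theta+G(z,\theta))$ at some point. The second equation gives $G_i=0$ if $0<\theta_i<M$, and $G_i\ge0$ if $\theta_i=M$. If $\theta_i=0$, it gives $G_i\le0$, so $G_i=0$ by hypothesis. ∎

We will mostly use the following special case.

**Lemma 3.** Let $\mathbb S$ and $Z'$ be as in Lemma 2, and let the group act trivially on queue vectors. Let $\lambda:\mathbb S\to\Lambda$ be continuous and invariant, and let $F:\mathbb S\times\mathbb R_+^N\to Z'$ be continuous and equivariant. If the equations
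$$s(\theta)=\rho\lambda(z),\qquad F(z,\theta)=0 \tag{3}$$
have no solution, then the policy stalls at load $\rho$ and every height. Consequently $\gamma\le\rho$.

*Proof.* By (P1) and (P2), Lemma 2 applies to $G=\rho\lambda(z)-s(\theta)$. At the resulting point, $s(\theta)\le\rho\lambda(z)$, so $s(\theta)\in\rho\Lambda$. Some coordinate of $\theta$ equals $M$, since otherwise (3) would hold. Now apply Lemma 1. ∎

## V. THROUGHPUT LIMITS FOR INFORMATION($k,T$) POLICIES

### A. Geometric Graphs with Secondary Interference

The $n\times n$ square lattice has nodes $\{0,\dots,n-1\}^2$ and a link between each pair of nodes at unit distance. Under secondary interference, two links interfere if an end of one equals or neighbors an end of the other.

**Theorem 1.** Let $k,T\ge1$ and $n\ge200(k+T)$. In the model of Section III, every INFORMATION($k,T$) policy on the $n\times n$ lattice with secondary interference has
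$$\gamma\le1-\frac1{2000(k+T)}.$$

With Proposition 1(b), this shows that the best efficiency ratio in INFORMATION($2T,T$) on large lattices is $1-\Theta(1/T)$.

The idea is to load a bipartite set of links. Efficient service must use the same side of the bipartition almost everywhere. Lemma 3 lets us require that neither side is preferred under any seed, and distant links then have no means of agreeing.

*Proof.* Put $R=20(k+T)$ and $\epsilon=1/(100R)$.

*The links.* Write $(x,y)$ for the horizontal link from node $(x,y)$ to node $(x+1,y)$. Two such links interfere exactly when they lie in the same row with $|x-x'|\le2$, or in adjacent rows with $|x-x'|\le1$.

Call the links $(10i,10j)$, $0\le i,j<R$, *junctions*. Join $(0,0)$ to $(10,0)$ by two alternative chains in row zero, with first coordinates
$$0,2,4,6,8,10\qquad\text{and}\qquad0,2,3,5,6,8,10.$$
Join $(0,0)$ to $(0,10)$ by the chain $(0,0),(0,1),\dots,(0,10)$ and by the alternative
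$$(0,0),\dots,(0,4),(2,4),(2,5),(1,6),(0,7),\dots,(0,10).$$
These chains have 5, 6, 10 and 11 steps. By translation, each pair of neighboring junctions has a chain of either parity. If at most one chain is chosen for each pair, the only interference among the junctions and chosen links is between consecutive links of a chain.

*The loads.* Let $\mathbb Z_2$ act on $Z=\mathbb R^{T+1}$ by negation. Give the junctions distinct real numbers $c_v$, and put $\phi_v(z)=\sum_{i=0}^Tz_ic_v^i$. For $z\in\mathbb S$, at most $T$ of these values vanish. The $(T+1)$st smallest absolute value is continuous and positive, so it is at least some $\kappa>0$ on $\mathbb S$.

Let $\sigma_v(z)$ be $\phi_v(z)/\kappa$ clipped to $[-1,1]$. It is continuous and odd, and $|\sigma_v|=1$ at all but at most $T$ junctions.

Define $\lambda(z)$ by giving rate $1/2$ to each junction. For neighboring junctions with $\sigma_u\sigma_v\ne0$, choose the even chain if this product is positive, and the odd chain otherwise. Give its inner links rate $|\sigma_u\sigma_v|/2$. All remaining rates are zero.

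The vector $\lambda(z)$ is continuous and even in $z$. The signs of the $\sigma_v$ extend to a two-coloring of its support, in which junctions with $\sigma_v=0$ are isolated. Thus $\lambda(z)\in\Lambda$.

*The contradiction.* Put $Y_v=2D_v-1$ and
$$X=R^{-2}\sum_v\sigma_v(z)Y_v,\qquad F(z,\theta)=\bigl(E_\theta[X\mid\omega]\bigr)_\omega\in\mathbb R^T\subset Z.$$
The map $F$ is continuous and odd in $z$. Suppose that (3) holds with $\rho=1-\epsilon$.

One interference hop changes each coordinate of a link's midpoint by at most two. So at most $(2k+1)^2$ junctions lie within $2k$ hops of a given junction. Since every conditional mean of $X$ vanishes, (P3) gives
$$E_\theta X^2\le(2k+1)^2/R^2\le1/100. \tag{4}$$

For a fraction at least $1-2T/R\ge9/10$ of the ordered pairs $(u,v)$, all junctions in the row of $u$ and the column of $v$ have $|\sigma|=1$. Such a pair is joined by chosen chains with at most $22R$ steps in total. Each link on these chains transmits with probability $(1-\epsilon)/2$. Consecutive links never transmit together, so both are idle with probability exactly $\epsilon$.

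If no consecutive pair is idle, the decisions alternate, and the choice of parities gives $\sigma_uY_u=\sigma_vY_v$. Hence $E_\theta[\sigma_uY_u\sigma_vY_v]\ge1-44R\epsilon=0.56$ for these pairs. It follows that
$$E_\theta X^2\ge0.9\cdot0.56-0.1>0.4,$$
contradicting (4). Lemma 3 completes the proof. ∎

### B. Arbitrary Networks

**Theorem 2.** For every integer $d\ge3$ and every $\eta>0$, there are constants $c>0$ and $\Delta$, and arbitrarily large networks, with the following properties. Each link has at most $\Delta$ interferers, and the interference degree is at most $K=2d-1$. In the model of Section III, every INFORMATION($k,T$) policy with $k\le c\log N$ and $T\le cN$ has
$$\gamma\le\frac2d+\eta=\frac4{K+1}+\eta.$$

By Proposition 1(a), going from one hop to $c\log N$ hops therefore improves the worst-case guarantee by a factor of at most four, when $\eta$ is small.

We replace the two sides of a bipartition by $q$ symmetric schedules, and the lattice by an expander. Lemma 3 forces each schedule to be used on only a small part of the network. Small parts of the expander contain few edges, so few links can transmit.

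*Proof.* Choose $\beta\in(0,1)$ so that
$$\frac2d\cdot\frac{1+2\beta}{1-\beta}<\rho:=\frac2d+\eta. \tag{5}$$
For some $\delta>0$ and all large even $n$, there is a simple $d$-regular graph $H$ on $n$ vertices such that
$$\text{every vertex set }V'\text{ with }|V'|\le\delta n\text{ spans at most }(1+\beta)|V'|\text{ edges}. \tag{6}$$
This is the small-set expansion of random regular graphs [9, Section 4.6]. Fix a prime $q\ge2/\delta$.

*The links.* For each edge $uv$ of $H$ and each $(a,b)\in\mathbb Z_q^2$, create a link that *assigns* $a$ to $u$ and $b$ to $v$. Two links interfere if they assign different values to a common vertex. Thus $N=q^2dn/2$.

The links on one edge interfere pairwise, and each $S_l$ lies on at most $2d-1$ edges. So the interference degree is at most $2d-1$, and we may take $\Delta=(2d-1)q^2$. Choose $c$ so small that, for all large $n$, the hypotheses on $k$ and $T$ imply
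$$q^3T\le\frac{\beta n}2,\qquad\frac{4q\,d^{2k+2}}{\delta^2n}\le\frac\beta d. \tag{7}$$

*The loads.* Let $Z_0$ be the space of vectors in $\mathbb R^{\mathbb Z_q}$ with coordinate sum zero. The group generator acts by $(\Gamma x)_g=x_{g-1}$. Put $Z=Z_0^{T+1}$ and $Z'=Z_0^T\times\{0\}$. Since $q$ is prime, the $q$ shifts of any nonzero $z\in Z$ are distinct.

For the vertices $v$ of $H$, choose linear functionals $\phi_v$ on $Z$, any $\dim Z$ of which are linearly independent. Give $v$ the scores $\phi_v(\Gamma^{-a}z)$, $a\in\mathbb Z_q$. For $z\in\mathbb S$ and $a\ne b$, the vector $\Gamma^{-a}z-\Gamma^{-b}z$ is nonzero. Hence scores $a$ and $b$ tie at fewer than $\dim Z\le2qT$ vertices, and at most $q^3T$ vertices have any tie.

Let $\operatorname{gap}_v(z)$ be the difference between the two largest scores at $v$. By compactness, there is $\kappa>0$ such that, for each $z\in\mathbb S$, at most $q^3T$ vertices have a gap below $\kappa$. Put $\chi_v=\min\{1,\operatorname{gap}_v/\kappa\}$. Where $\chi_v>0$, let $\tau_v\in\mathbb Z_q$ index the largest score. Then $\chi_v$ is continuous and invariant, while $\tau_v$ is locally constant and satisfies $\tau_v(\Gamma z)=\tau_v(z)+1$.

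Give the link that assigns $(a,b)$ to $(u,v)$ the rate $\chi_u\chi_v/q$ if $\chi_u\chi_v>0$ and $\tau_u-a=\tau_v-b$. Otherwise give it rate zero. The resulting $\lambda(z)$ is continuous and invariant. For each $g$, the loaded links with $\tau_u-a=\tau_v-b=g$ form an independent set. These $q$ sets cover the support, so $\lambda(z)\in\Lambda$.

*The contradiction.* The transmitting links at a vertex $v$ all assign it the same value. Call this value $y_v$, and put $y_v=0$ if no link at $v$ transmits. Define
$$F_{\omega,g}(z,\theta)=\sum_{v:\chi_v>0}\chi_v\Bigl(P_\theta(\tau_v-y_v=g\mid\omega)-\frac1q\Bigr).$$
For each seed, these numbers sum to zero over $g$. Also $F_{\omega,g}(\Gamma z,\theta)=F_{\omega,g-1}(z,\theta)$. So $F$ is a continuous equivariant map into $Z'$.

Suppose that (3) holds. Let
$$V^*=\{v:\chi_v=1\},\qquad V_g=\{v\in V^*:\tau_v-y_v=g\}.$$
Since $F=0$, we have $E_\theta[|V_g|\mid\omega]\le n/q\le\delta n/2$ for all $g$ and $\omega$.

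By (P3), $y_u$ and $y_v$ are conditionally independent when their distance in $H$ exceeds $2k+1$. The conditional variance of $|V_g|$ is therefore at most $nd^{2k+2}$. Chebyshev's inequality and (7) give
$$P_\theta\bigl(\max_g|V_g|>\delta n\bigr)\le\beta/d. \tag{8}$$

Let $J$ count the loaded links that transmit on edges within $V^*$. Each such edge carries $q$ loaded links, each transmitting with probability $\rho/q$. Thus
$$E_\theta J\ge\rho\,(dn/2-dq^3T)\ge\rho(1-\beta)\,dn/2.$$
On the other hand, the counted links lie on distinct edges, and each of these edges lies within a single $V_g$. Outside the event in (8), property (6) gives $J\le(1+\beta)n$. Since always $J\le dn/2$, we obtain $E_\theta J\le(1+2\beta)n$.

These two bounds contradict (5). Lemma 3 completes the proof. ∎

With unlimited i.i.d. common randomness, the same networks force an exponentially large backlog.

**Corollary 1.** Fix $d,\eta,k$. There are $c',\zeta_0>0$ such that the following holds on all sufficiently large networks of Theorem 2. For every INFORMATION($k,\infty$) policy with i.i.d. seeds and every $\zeta\in(0,\zeta_0]$, there are $\lambda\in(2/d+2\eta)\Lambda$ and $\lambda$-admissible arrivals, with $\alpha=2$ and $W=\lceil2N/\zeta^2\rceil$, under which some queue almost surely stays at least $e^{c'N}$ from some time on.

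*Proof.* Put $T=\lfloor cN\rfloor$, $M=\lceil e^{c'N}\rceil$ and $\beta'=\eta/(2\Delta+2)$. Sample $T$ seeds independently. Let $s'$ be the service function of the policy that chooses uniformly among them.

Each link has at most $(M+1)^{(\Delta+1)^k}$ different views of integer queue vectors in $[0,M]^N$. By Hoeffding's inequality, the probability that $|s'_l-s_l|>\beta'$ for some link and view is at most
$$2N(M+1)^{(\Delta+1)^k}e^{-2\beta'^2T}.$$
This is less than one for small $c'$ and large $N$. Fix a sample with no such deviation. Averaging over roundings gives $|s'_l-s_l|\le\beta'$ on the whole cube.

The proof of Theorem 2 gives a vector $\theta$ of height $M$ with $s'(\theta)\in(2/d+\eta)\Lambda$. Take $\zeta_0=\beta'/2$. By (1), $\lambda=s(\theta)+2\zeta\mathbf1$ lies in $(2/d+2\eta)\Lambda$. The sources approach $\theta$ and hold forever, as in Lemma 1. ∎

### C. Unlimited Common Randomness

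We next show that no finite radius suffices for exact throughput optimality, even without a bound on $T$.

**Theorem 3.** For every $k\ge1$, there is a network with $O(k\log(k+1))$ links on which, in the model of Section III, every INFORMATION($k,\infty$) policy has
$$\gamma\le1-\frac1{16k+20}.$$

Here efficient service forces a few distant links to reveal which link of a central clique is transmitting. They see too few queue lengths to follow every possible distribution of the load within that clique.

*Proof.* Choose $L=O(\log(k+1))$ with $2^{L/6}\ge L(k+1)+2$. A Hamming ball of radius $L/4$ contains at most $2^{5L/6}$ words. Greedy selection therefore gives a code $\mathcal C\subset\{0,1\}^L$ with exactly $L(k+1)+2$ words and minimum distance at least $L/4$.

The interference graph consists of a central clique $\{x_w:w\in\mathcal C\}$ and $L$ paths $p_{i,0},\dots,p_{i,k}$. In addition, $p_{i,0}$ interferes with $x_w$ whenever $w_i=0$. Each word defines an independent set
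$$I_w=\{x_w\}\cup\{p_{i,j}:w_i+j\text{ is odd}\}.$$
For a probability vector $\mu$ on $\mathcal C$, let $\lambda(\mu)=\sum_w\mu_w\mathbf1_{I_w}\in\Lambda$.

Associate with path $i$ the clique $\{p_{i,0}\}\cup\{x_w:w_i=0\}$ and its $k$ consecutive pairs. These cliques and the central clique each meet every $I_w$ exactly once.

Put $\epsilon=1/(16k+20)$, and suppose that $s(\theta)=(1-\epsilon)\lambda(\mu)$. Then each of these cliques is idle with probability $\epsilon$. Define a random word by $Y_i=D_{p_{i,k}}+k\bmod2$. If $x_w$ transmits and no clique of path $i$ is idle, then $Y_i=w_i$.

By Markov's inequality, the probability that at least $L/8$ paths have an idle clique is at most $8(k+1)\epsilon$. A central link with $\mu_w=0$ almost surely does not transmit. Hence
$$P_\theta\bigl(\operatorname{dist}(Y,\operatorname{supp}\mu)<L/8\bigr)\ge1-(8k+9)\epsilon>1/2. \tag{9}$$

Let $Z$ be the space of vectors in $\mathbb R^{\mathcal C}$ with coordinate sum zero. For $z\in\mathbb S$, normalize its positive and negative parts to obtain probability vectors $\mu^+$ and $\mu^-$. They are continuous in $z$ and have disjoint supports. Let $\mathbb Z_2$ act on $\mathbb S\times[0,M]^{2N}$ by
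$$(z,\theta^+,\theta^-)\mapsto(-z,\theta^-,\theta^+).$$
Let $F$ be the restriction of $\theta^+-\theta^-$ to the path links. It has $L(k+1)=\dim Z-1$ coordinates, so we may regard it as an equivariant map into a proper subspace of $Z$. Apply Lemma 2 with
$$G=\bigl((1-\epsilon)\lambda(\mu^+)-s(\theta^+),\ (1-\epsilon)\lambda(\mu^-)-s(\theta^-)\bigr).$$

If all coordinates of the resulting $\theta^\pm$ were below $M$, then (9) would hold for both signs. Since $F=0$, property (P4) shows that $Y$ has the same law in both cases. But the two events in (9) are disjoint, by the minimum distance of the code. This is impossible.

Thus one of $\theta^\pm$ has height $M$, and its service vector lies in $(1-\epsilon)\Lambda$ because $G\ge0$. Since $M$ was arbitrary, Lemma 1 applies. ∎

## VI. POLICIES THAT READ THE SLOT NUMBER

Theorem 3 covers clocks of every finite period. We now show that an unbounded slot counter removes the loss.

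Give the links distinct integer labels. A *table* consists of a period $P$ and a finite set of pairs (label, residue modulo $P$). It schedules $l$ in slot $t$ if it contains $(l,t\bmod P)$. Fix an enumeration $\Theta_0,\Theta_1,\dots$ of all tables. Let $\nu(u)$ be the exponent of two in a positive integer $u$.

**SWEEP.** In slot $t$, a link with queue length $Q$ acts as follows.

1. It stays silent if $Q<4$, or if $Q$ is less than $0.995$ times the queue length of some interferer.
2. Otherwise, let $2^r$ be the largest power of two not exceeding $Q^2/8$. Let $u$ be the multiple of $2^r$ nearest to $t+Q^2$, rounding ties upward. The link attempts transmission if table $\Theta_{\nu(\nu(u))}$ schedules it.

An attempt succeeds if no interferer attempts. The rule stores nothing, and uses neither the global topology nor the arrival rates.

**Theorem 4.** In every network, for every $\lambda\in\rho\Lambda$ with $\rho<1$, all $\lambda$-admissible arrivals, and every $\zeta\in[0,1)$, SWEEP satisfies $\sup_tE|Q(t)|<\infty$. Its efficiency ratio is therefore one.

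Each table governs a family of slowly descending curves $Q=\sqrt{u-t}$. When the longest queue comes close to such a curve, its interferers either use the same table or stay silent. The curves of a table that can carry the load act as moving ceilings and push the queues down. The resulting backlog bound is very large, so the theorem concerns only what information suffices.

*Proof.* By (1) and rational approximation, there are $\delta>0$ and a collision-free table $\Theta_j$ that schedules each link $l$ in a fraction at least $\lambda_l+2\delta$ of the slots. Let $I_l(t)$ indicate these slots. Put $m(t)=\max_lQ_l(t)$ and
$$b(t)=\max_l\max_{0\le t'\le t}\sum_{i=t'}^{t-1}\bigl(A_l(i)-I_l(i)+\delta\bigr).$$
Apply Azuma's inequality to the arrivals in complete frames, and sum over $l$ and $t'$. This gives constants $C_1,c_1>0$ with
$$P(b(t)>x)\le C_1e^{-c_1x}\quad\text{for all }t,x\ge0. \tag{10}$$
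Set $m=b=0$ at negative times. Call a positive integer $a$ *good* if $\nu(a)=j$. Consecutive good integers differ by $g=2^{j+1}\ge2$.

*Claim.* Let $u$ be an odd multiple of $2^a$ with $a$ good, and put $h(t)=\sqrt{u-t}$. Suppose that $t_0\le t_1<u$ and
$$h(t_0)^2\le2^{a+3},\qquad m(t_0)\le0.995\,h(t_0),\qquad h(t_1)\ge x\ge\max\{5,1/\delta\}.$$
If $b+1\le x/200$ on $[t_0,t_1]$, then $m\le h$ on that interval.

To prove this, let $t$ be the first time in the interval at which some $Q_l(t)>h(t)$. Let $t'$ be the last earlier time with $Q_l(t')\le0.995\,h(t')$. Then $t'\ge\max\{t_0,0\}$.

In each slot $i$ with $t'<i<t$, link $l$ passes step 1 of SWEEP. This link, and every interferer that passes step 1, has a queue length $Q\in[0.99h(i),h(i)]$. For each of them, $2^r\le2^a$ divides $u$, and
$$0\le u-(i+Q^2)\le0.02\,h(i)^2<Q^2/32<2^{r-1}.$$
They all compute $u$ and use $\Theta_j$. So $l$ succeeds whenever $I_l(i)=1$, and
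$$Q_l(t)\le0.995\,h(t')+1+b(t)-\delta(t-t').$$
Since $h(t')-h(t)\le\delta(t-t')$, the right side is at most $0.995\,h(t)+x/200\le h(t)$. This contradiction proves the claim.

From now on, consider only good integers $a$ for which $x_a=2^{a/2+1}\ge\max\{5,1/\delta\}$. Call a time *$a$-low* if $m\le x_a$ at that time. Given an $a$-low time $t_0$, choose the odd multiple $u$ of $2^a$ with
$$6\cdot2^a<u-t_0\le8\cdot2^a.$$
For $a'\le a$, apply the claim with $t_1=u-2^{a'+2}$ and $x=x_{a'}$. Provided that $b+1\le x_{a'}/200$, it gives a later $a'$-low time within $2^{a+3}$ slots. It also gives $m^2\le2^{a+3}$ up to that time, for as long as the bound on $b$ holds.

Fix a time $n$. Let $\mathcal E_a$ be the event that $b+1\le x_a/200$ throughout $[n-2^{a+g+5},n]$, and put $J_a=[n-2^{a+5},n-2^{a+4}]$.

Suppose that $\mathcal E_a$ holds and that $J_{a+g}$ contains an $(a+g)$-low time. The preceding step gives an $a$-low time no later than $n-2^{a+g+3}\le n-2^{a+5}$. Repeating the step at order $a$ gives further $a$-low times, at most $2^{a+3}$ apart, until time $n$. One of them lies in $J_a$, and $m(n)^2\le2^{a+3}$.

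For large $a$, all times in $J_a$ are negative and hence $a$-low. Downward induction and (10) now give
$$P\bigl(m(n)^2>2^{a+3}\bigr)\le\sum_{\text{good }a'\ge a}P(\mathcal E_{a'}^c)\le\sum_{a'\ge a}C_2\,2^{a'}e^{-c_22^{a'/2}},$$
where $C_2,c_2>0$ do not depend on $n$. The good integers have bounded gaps, so $\sup_nE\,m(n)<\infty$. ∎

## VII. CONCLUSION

For stationary policies facing reactive traffic and rare packet expiry, local information has an unavoidable cost in throughput. Graph partitioning is order-optimal in $k+T$ on the square lattice. In arbitrary bounded-degree networks, a radius and seed range independent of the network size improve on the guarantee of maximal scheduling by at most a factor of four. Both bounds hold with full knowledge of the topology and unlimited computation, and both disappear when links can read the slot number.

We have not determined whether the upper bounds hold for i.i.d. arrivals alone, or for $\zeta=0$. With unlimited i.i.d. common randomness, Corollary 1 gives an exponential backlog rather than instability at loads just above $4/(K+1)$. The exact constant between $1/K$ and $4/(K+1)$ also remains open.

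## APPENDIX

### Proof of Proposition 1

Let $B$ be a symmetric matrix with nonnegative entries. Suppose that a stationary policy with i.i.d. seeds satisfies, for some $\delta>0$ and all integer queue vectors,
$$(BQ)\cdot(\lambda-s(Q))\le-\delta|Q|. \tag{11}$$
The function $V(Q)=Q\cdot BQ$ is nondecreasing, so expiry can only reduce it. Therefore
$$V(Q(t+1))-V(Q(t))\le2\,BQ(t)\cdot(A(t)-D(t))+O(1).$$
Within a frame, the queues change by a bounded amount. Admissibility thus gives $E\sum_tBQ(t)\cdot(A(t)-\lambda)\le O(1)$ over each frame. Also $E[D(t)\mid Q(t)]=s(Q(t))$. Summing over frames and using (11) and $V\ge0$ gives $\sum_{t<n}E|Q(t)|=O(n)$. So (11) implies stability.

(a) Each nonempty link draws an exponential variable of rate $Q_l$, and transmits if its value is strictly smaller than those of all its nonempty interferers. Let $B_{lm}=\mathbf1\{m\in S_l\}$. Then $(BQ)_l\,s_l(Q)=Q_l$. For $\lambda\in\rho\Lambda$,
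$$(BQ)\cdot(\lambda-s(Q))=\sum_lQ_l\Bigl(\sum_{m\in S_l}\lambda_m-1\Bigr)\le-(1-\rho K)|Q|.$$
This gives (11) for $\rho<1/K$.

(b) We specialize the partitioning policy of [19]. Draw $\omega$ uniformly from $\{0,\dots,T-1\}$, and remove all nodes with a coordinate congruent to $\omega$ modulo $T$. The remaining links lie in noninterfering blocks of diameter at most $2T$. Schedule a maximum weight independent set of nonempty links in each block.

Each link is removed for at most three seeds. Hence $Q\cdot s(Q)\ge(1-3/T)\max_{y\in\Lambda}Q\cdot y$. This maximum is at least $|Q|/N$, so (11) holds with $B$ the identity whenever $\lambda\in\rho\Lambda$ and $\rho<1-3/T$. ∎
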